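# Matching Relational Policies with Goal Regression for Open-World Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost by learning high-level policies through goal regression. Regressed and lifted rules generalise to any number of objects, but their guarantee assumes that each goal fact is reachable in a bounded number of steps. Graph neural networks and first-order policies need no such bound. We show that this advantage largely disappears in an open world. Call a policy *robust* if its time to the goal stays bounded when look-alike objects are added. In every STRIPS domain, the single-goal problems on which some policy of depth $q$ is robust have bounded delete-relaxed plan length, and one finite dataset yields rules that apply to all of them. The policies may count, randomise and remember. Consequently, wherever plan length is bounded in terms of relaxed plan length, regression learns from finite data to solve optimally whatever fixed-depth policies solve robustly. The worst-case horizon is a tower of exponentials of height $\Theta(q)$. For networks with $k$ variables and any number of layers, robustness within $T$ steps yields a regression rule that can be matched at depth $O(k\log T)$.

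## 1 Introduction

The BISON system of Chen, Hofmann, Klassen and McIlraith [1] learns a high-level (HL) policy by regressing goals through demonstrations and lifting the results to prioritised rules. The state conditions of these rules are positive, so they remain valid when further objects and facts turn up. Theorem 1 of [1] states that a finite dataset suffices for arbitrarily many objects if goals are independent and each is achievable within a fixed bound $C$.

The bound $C$ looks like a weakness of the learner. A regression rule describes an entire remaining plan, whereas "keep walking forward" crosses a corridor of any length. We therefore ask: *does a richer policy class escape the bound while remaining usable in an open world?*

For policies of fixed depth the answer is no, up to the gap between plans and delete-relaxed plans. Our contributions are as follows.

- We extract from any robust relational policy a regression rule with no more steps and a shallow matching pattern (Theorem 1). This covers both fixed-depth and recurrent networks.
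- We show that one finite dataset covers all robust depth-$q$ policies at once, and that the horizon bound is necessary (Theorem 2, Corollary 3). In delete-free domains, the learned policy meets every one of their step guarantees.
- We show that the tower and the logarithm in these results are unavoidable, as is the condition on the delete relaxation (Section 5).

## 2 Related Work

**Regression and neural policies.** The guarantees for BISON [1] and its predecessor MOOSE [2, Theorem 17] give sufficient conditions for regression to generalise. Mao et al. [3] compile regression search with horizon $T$ into relational networks of depth $O(T)$. We go in the opposite direction, from an arbitrary network to regression rules. Ståhlberg et al. [4] analyse which benchmark domains graph neural networks (GNNs) can represent, and Chen et al. [5] construct tasks on which message-passing heuristics cannot approximate plan length. Our lower bound holds in every domain and allows higher-order networks with memory.

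**Preservation theorems.** Ajtai and Gurevich [6] proved that first-order definable Datalog queries are bounded. Rossman [7, 8] proved that first-order sentences preserved under homomorphisms of finite structures have existential-positive equivalents. Wałęga and Cuenca Grau [9] give analogues for local GNNs. These theorems inspired ours, but they concern deciding a property. A policy need not decide solvability, and with delete effects solvability is not preserved under homomorphisms.

Our decoys use the parity gadgets of Cai, Fürer and Immerman [10], which [8] applies to preservation, and the evasion argument of Dawar and Richerby [11]. Asimi et al. [12] study narrow structures sandwiched between two others, and also combine several gadgets over one target. We superimpose a gadget for every short plan pattern that must be excluded, while preserving state invariants.

## 3 Problem Statement

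**HL planning.** We use the HL representation of [1] with deterministic actions. A domain consists of predicates and action schemata with positive preconditions and at most $N\ge1$ parameters. A state $s$ is a set of facts over a finite object set $O$. An action $a$ with $\mathrm{pre}(a)\subseteq s$ leads to $(s\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$. We drop from $\mathrm{del}(a)$ any fact in $\mathrm{add}(a)$.

A *problem* $(s,g)$ has one goal fact $g$, since goal independence splits a task into such problems. We write $h^*$ for the optimal plan length, and $h^+$ for the same quantity with deletes ignored.

**Regression rules.** A *demonstration* is a plan $\alpha=a_1,\dots,a_n$ for some problem with goal $g$. Put
$$F_n=\{g\},\qquad F_{i-1}=(F_i\setminus\mathrm{add}(a_i))\cup\mathrm{pre}(a_i).$$
The *regression* $F_0$ is contained in the demonstration's initial state, and $a_i$ takes any state containing $F_{i-1}$ to one containing $F_i$.

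The learner of [1] replaces objects by variables and records the rule $F_{i-1}\wedge\underline g\mapsto a_i$ with priority $n-i$, where the underline marks an unachieved goal. We count all objects of $g,a_i,\dots,a_n$ among its variables. The learned policy fires an applicable rule of least priority. Different variables may take the same object unless we say that rules are *grounded injectively*.

**Clutter.** Added objects should respect invariants such as "there is one robot" and "each item has one location". We therefore allow a predicate to be declared *global*, or to have one argument position declared as the *owner* of its facts.

For $Y\subseteq O$, let $\mathrm{cl}(Y)$ be the least set that contains $Y$, the arguments of $g$ and of all global facts, and the arguments of every fact owned by one of its members. Unions of closed sets are closed. The objects of $K=\mathrm{cl}(\emptyset)$ are *anchors*. The problem has *spread* $b\ge1$ if $|\mathrm{cl}(o)\setminus K|\le b$ for every object $o$. Without declarations, the anchors are the goal's arguments and $b=1$.

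**Definition 1 (Robustness).** A *cluttering* of $(s,g)$ is a state $s'\supseteq s$ over $O'\supseteq O$, together with a map $\rho:O'\to O$ such that:

1. $\rho$ is the identity on $O$, and $\rho^{-1}(K)=K$;
2. if $U$ is a single object or the argument set of a fact of $s'$, then $\rho$ is an isomorphism from $s'$ restricted to $U\cup K$ onto $s$ restricted to $\rho(U)\cup K$;
3. $\rho$ maps the facts owned by each $o$ bijectively onto those owned by $\rho(o)$.

A policy is *$T$-robust* on $(s,g)$, for $T\ge 1$, if there is $\varepsilon>0$ such that from every cluttering it reaches $g$ within $T$ steps with probability at least $\varepsilon$. It is *robust* if it is $T$-robust for some $T$.

Both $T$ and $\varepsilon$ may depend on the problem. Clutter never increases $h^*$, so any policy whose expected running time on clutterings is bounded by a function of $h^*$ is robust.

**Example 1 (Pick and place with roads).** In the pick and place domain of [1], let $\mathit{move}$ require an edge of a symmetric road relation. Declare $\mathit{rAt}$ and $\mathit{hold}$ global, and let $o$ own $\mathit{at}(o,l)$. Legal problems have spread $2$ and at most five anchors. Their clutterings are again legal, with one robot, one place per item and symmetric roads.

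**Relational policies.** A policy maps each history to a distribution over applicable actions, or stops. We view a history as a structure on $O'$ with:

- a relation for each predicate at each time;
- a unary mark for each argument position of each past action;
- a unary label for each set $\rho^{-1}(v)$, and a constant for each anchor.

The labels let the policy read any feature that a look-alike shares with its original.

For object tuples, write $\bar u\equiv_0\bar u'$ if they satisfy the same atomic formulas, including equalities. Write $\bar u\equiv_{j+1}\bar u'$ if $\bar u\equiv_0\bar u'$ and some permutation $\theta$ of $O'$ has $\bar uo\equiv_j\bar u'\theta(o)$ for all $o$.

Let $\approx_k$ be the largest relation on tuples of length at most $k$ that refines $\equiv_0$, survives deleting a coordinate from both tuples, and, below length $k$, admits a permutation $\theta$ with $\bar uo\approx_k\bar u'\theta(o)$ for all $o$. These are the bijective games for counting logic with quantifier rank $j$ and with $k$ variables [13].

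**Definition 2 (Depth and width).** A policy has *depth* $q$ if, in every history, $a(\bar u)$ and $a(\bar u')$ are equally likely whenever $\bar u\equiv_q\bar u'$. It has *width* $k\ge N$ if this holds whenever $\bar u\approx_k\bar u'$.

Finite first-order rule lists with uniform tie-breaking have finite depth. Now consider a network that embeds tuples of at most $r\ge N$ objects and aggregates over such tuples in a permutation-invariant way. Applying the game $r$ times pairs off the tuples aggregated at $\bar u$ with those aggregated at $\bar u'$. By induction, $L$ rounds of aggregation give depth $rL$, and any number of rounds gives width $2r$. This includes GNNs with object, fact and global nodes, such as the PddlNN architecture of [1], as well as attention without positional encodings.

**Problem statement summary.** Given only that some relational policy is robust on a problem, we seek regression rules for that problem, drawn from a dataset that depends on neither the problem nor the policy.

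## 4 Extracting Regression Rules from Robust Policies

A *pattern* is a finite set of objects containing $K$, with facts over them. A *homomorphism* of patterns preserves facts and fixes the anchors. A pattern has *tree-depth* at most $D$ if its other objects form a rooted forest with at most $D$ levels in which the non-anchor arguments of each fact lie on one branch. Matching such a pattern takes $D$ nested existential quantifiers. We regard the regression of $\alpha$ as a pattern on $K$ and the objects of $\alpha$.

**Definition 3 (Certificate).** A *$(T,D)$-certificate* for $(s,g)$ is a demonstration with goal $g$ and length at most $T$ whose regression $F$ admits homomorphisms $F\to X\to s$, for some pattern $X$ of tree-depth at most $D$.

### 4.1 Extracting Certificates via Parity Decoys

Fix a problem of spread $b$ and a budget $T$. We treat two cases together:
$$\text{(a) depth } q:\ D=(q+N)b;\qquad \text{(b) width } k:\ D=kb(\lfloor\log_2 NT\rfloor+1).$$
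We hide the problem among decoys in three steps.

**Step 1: list the hard graphs.** A *coloured graph* is a finite graph $G$ with an arbitrary map $\varphi:V(G)\to O\setminus K$. Let $G-Y$ be the result of deleting all vertices with colours in $Y$.

The *colour depth* $\mathrm{cd}(G)$ is $0$ for the empty graph and the maximum over components for a disconnected graph. For connected $G$ it is $1+\min_c\mathrm{cd}(G-\{c\})$, where $c$ ranges over the colours that occur.

A nonempty connected $G$ is *hard* in case (a) if $\mathrm{cd}(G)>D$. It is hard in case (b) if, whenever $|Y|\le kb$, some component of $G-Y$ has more than half of the vertices of $G$.

Let $H$ be the disjoint union of all hard graphs with at most $NT$ vertices, one per isomorphism type. Let $\chi:V(H)\to\mathbb F_2$ equal $1$ at exactly one vertex of each component.

**Step 2: impose parity constraints.** For closed $Y$ and $\eta\in\{0,\chi\}$, let $S_\eta(Y)$ be the set of assignments $x$ of bits to the edges of $H$ that meet $\varphi^{-1}(Y)$ such that
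$$\sum_{e\ni u}x(e)=\eta(u)\pmod 2\qquad\text{for all }u\in\varphi^{-1}(Y).$$
Assignments restrict from larger closed sets to smaller ones.

**Step 3: build the cluttered state.** Put $\eta_0=0$ and $\eta_1=\dots=\eta_m=\chi$. The objects of the state $s^m$ are the anchors and the *blocks*
$$B_j=\{(j,v,x): v\in O\setminus K,\ x\in S_{\eta_j}(\mathrm{cl}(v))\},\qquad 0\le j\le m.$$
Set $\rho(j,v,x)=v$, and let $\rho$ fix the anchors.

For each fact $p(\bar v)\in s$, each $j$ and each $y\in S_{\eta_j}(\mathrm{cl}(\bar v))$, the state contains the *lift* of $p(\bar v)$ by $(j,y)$. The lift replaces each non-anchor argument $v$ by $(j,v,y|_{\mathrm{cl}(v)})$. We identify $(0,v,0)$ with $v$, so the original problem lies in $B_0\cup K$. The other blocks are the *decoys*.

**Putting the steps together.** The policy cannot distinguish $B_0$ from an untouched decoy, so it touches $B_0$ within $T$ steps with probability at most $NT/(m+1)$. A robust policy must therefore sometimes succeed using only decoys and anchors. The parity constraints exclude every hard graph from the regression of such a run, and what remains folds into a shallow pattern. Appendices A.1–A.3 give the proof.

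**Theorem 1.** *Suppose a policy is $T$-robust on a problem of spread $b$.*

*(a) If the policy has depth $q$, the problem has a $(T,(q+N)b)$-certificate.*

*(b) If the policy has width $k$, the problem has a $(T,\,kb(\lfloor\log_2NT\rfloor+1))$-certificate.*

### 4.2 Learning from Finitely Many Demonstrations

The depth in Theorem 1(a) does not depend on $T$, and there are only finitely many patterns of that depth up to homomorphic equivalence [14]. One demonstration per pattern is therefore enough. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$.

**Theorem 2.** *Fix a domain and integers $b,\kappa$. For every $q\ge1$ there is a finite dataset with the following property. Let $(s,g)$ have spread $b$, at most $\kappa$ anchors and $g\notin s$, and suppose some depth-$q$ policy is $T$-robust on it. Then:*

1. *the learned policy has a rule of priority below $T$ that is applicable in $s$;*
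2. *$h^+(s,g)\le\mathrm{tow}(O(q))$, with a constant depending only on the domain, $b$ and $\kappa$;*
3. *if the domain is delete-free, the learned policy reaches $g$ within $T$ steps from every superset of $s$, however ties are broken.*

With deletes, assigning one object to two variables can invalidate a regressed plan. Injective grounding avoids this and gives the characterisation we sought.

**Corollary 3.** *Let $\mathcal K$ be a class of solvable problems in one domain, with bounded spread and boundedly many anchors. Suppose $h^*\le f(h^+)$ on $\mathcal K$ for some $f:\mathbb N\to\mathbb N$. The following are equivalent.*

1. *For some $q$, every problem in $\mathcal K$ has a robust policy of depth $q$.*
2. *$h^*$ is bounded on $\mathcal K$.*
3. *Some finite dataset yields rules that, grounded injectively, solve every problem in $\mathcal K$ and all its extensions optimally.*

The hypothesis holds in all delete-free domains. It also holds for the solvable problems of Example 1. There, a relaxed plan must reach both the item and its destination from the robot's location, which gives $h^*\le3h^++3$.

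## 5 Tightness

**(Q1) Can a certificate be turned back into a policy?** Without deletes it can, so Theorem 1(a) is then exact up to the additive $N$ when $b=1$.

**Proposition 4.** *In a delete-free domain, a problem with a $(T,D)$-certificate has a $T$-robust policy of depth $D$ that succeeds with probability one.*

Together with Theorem 1(b), this replaces any $T$-robust width-$k$ network in such a domain, however deep, by a policy of depth $O(kb\log NT)$ with the same step bound.

The logarithm in Theorem 1(b) is needed. Take the schema $\mathit{reach}(x)\wedge E(x,y)\Rightarrow\mathit{reach}(y)$ on a directed path of length $n$, with the first object reached and the last as the goal. Advancing along a shortest route has width $2$ and is $n$-robust. The pattern $X$ of any certificate contains a walk that maps onto the whole path, so its tree-depth is at least $\log_2 n$.

**(Q2) How long can the horizon be at depth $q$?** The tower in Theorem 2 is attained, even by a policy learned through regression.

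**Proposition 5.** *There is one delete-free domain with problems $P_\ell$, for $\ell\ge0$, that have one anchor, spread $1$ and $h^*\ge\mathrm{tow}(\ell)$, and on which a memoryless policy of depth $9\ell+21$ is robust.*

**(Q3) Can $h^*$ replace $h^+$ in Theorem 2?** No. Delete effects allow a domain in which any confusing clutter opens a shortcut.

**Proposition 6.** *There is a domain in which one first-order policy is robust on a family of problems with no anchors, spread $1$ and unbounded $h^*$.*

**(Q4) Is robustness needed?** Yes. In a delete-free domain, choosing uniformly among the actions that add a new fact has depth $0$ and solves every solvable problem. Its running time grows with the clutter.

## 6 Discussion, Limitations, and Conclusion

The bound on single-goal plan length assumed in [1, 2] is not peculiar to regression. Up to the delete relaxation, it binds every fixed-depth relational policy that tolerates clutter. Under the hypothesis of Corollary 3, counting, negation, randomisation and memory do not enlarge the classes that can be solved robustly at fixed depth.

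**Limitations.** We treat deterministic HL actions and single goal facts, and say nothing about low-level control. Policies that separate look-alikes by identifiers, random features or differing sensor readings fall outside Definition 2. Ownership chains of unbounded length, such as towers of blocks, have unbounded spread. The decoys and datasets can be enormous, so the results do not predict performance at ten objects. We do not know whether Theorem 1(b) holds with treewidth $O(kb)$ in place of its tree-depth bound.

## Appendix A: Theory

Theorem 1 needs two ingredients: decoys are indistinguishable from $B_0$ (A.1), and plans within decoys are certificates (A.2). Both use the inequality
$$\mathrm{cd}(G)\le|Y|+\mathrm{cd}(G-Y).\tag{1}$$
For one colour it follows from the definition, component by component. The general case follows by induction on $|Y|$.

### A.1 Indistinguishability of Decoys

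**Lemma 7.** *$(s^m,\rho)$ is a cluttering.*

*Proof.* The lifts by $(0,0)$ give $s\subseteq s^m$, and condition 1 holds by construction.

Let $U$ be a single object or the argument set of a lift. Its non-anchor members come from one block $j$ and one assignment $y\in S_{\eta_j}(\mathrm{cl}(\rho U))$, so $\rho$ is injective on $U\cup K$. Every fact of $s$ over $\rho(U)\cup K$ lifts to $U\cup K$ by a restriction of $y$, and $\rho$ preserves facts. This proves condition 2.

If $v$ owns $p(\bar v)$, then $\mathrm{cl}(\bar v)=\mathrm{cl}(v)$. Hence $(j,v,x)$ owns exactly one lift of that fact, namely the lift by $(j,x)$. A fact owned by an anchor is its own only lift. This proves condition 3. ∎

**Lemma 8.** *Consider a history from $s^m$ in which no action has had an argument in $B_0\cup B_j$, where $j\ge1$. A policy of depth $q$ in case (a), or width $k$ in case (b), is as likely to choose an action with an argument in $B_0$ as one with an argument in $B_j$.*

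*Proof.* Let $z\in\mathbb F_2^{E(H)}$ and let $Y$ be closed. Call $(z,Y)$ *good* if each component $G$ of $H$ has exactly one vertex $w_G$ with $\sum_{e\ni w_G}z(e)\ne\chi(w_G)$, and $\varphi(w_G)\notin Y$. Let $R_G$ be the component of $G-Y$ containing $w_G$.

*Local symmetries.* For a good pair, adding the restriction of $z$ exchanges $S_0(Y')$ and $S_\chi(Y')$ for every closed $Y'\subseteq Y$. Define an involution $\sigma_{z,Y}$ of $\rho^{-1}(Y)$ by
$$(0,v,x)\longleftrightarrow(j,v,x+z),$$
fixing all objects outside $B_0\cup B_j$.

This map preserves labels, anchors and action marks. An action changes only facts over its own arguments, so at every time the facts meeting $B_0\cup B_j$ are the initial ones. Among those over $\rho^{-1}(Y)$, the map exchanges the lift by $(0,y)$ with the lift by $(j,y+z)$. It fixes all other facts over $\rho^{-1}(Y)$. Thus it preserves all atomic formulas.

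*Safe pairs.* Call a good pair *safe at length $i$* if every component $G$ satisfies
$$\text{(a) } \mathrm{cd}(R_G)>(q+N-i)b,\qquad\text{respectively}\qquad\text{(b) } |R_G|>|G|/2.$$
The pair $(0,K)$ is safe at length $0$.

Suppose $Y$ is the closure of an $i$-tuple and $(z,Y)$ is safe at length $i$, where $i<q+N$ in case (a) and $i<k$ in case (b). For $v\in O$ put $Y_v=Y\cup\mathrm{cl}(v)$. In each $G$, choose a component $R'\subseteq R_G$ of $G-Y_v$ as follows.

- In case (a), $|Y_v\setminus Y|\le b$. By (1), some component $R'$ of $R_G-Y_v$ has $\mathrm{cd}(R')>(q+N-i-1)b\ge0$.
- In case (b), $|Y_v\setminus K|\le kb$. By hardness, some component $R'$ of $G-Y_v$ has more than half of the vertices. It meets $R_G$ and so lies inside it.

Flip $z$ along a path in $R_G$ from $w_G$ to a vertex of $R'$. This moves the violated equation into $R'$ and changes no edge meeting $\varphi^{-1}(Y)$. Doing so in every $G$ gives a pair $(z_v,Y_v)$ that is safe at length $i+1$ and whose involution extends $\sigma_{z,Y}$.

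*Matching tuples.* Call $\bar u,\bar u'$ *matched* if $\bar u'=\sigma_{z,Y}(\bar u)$, where $Y=\mathrm{cl}(\rho\bar u)$ and $(z,Y)$ is safe at length $|\bar u|$. Matched tuples satisfy the same atomic formulas.

Below the length limit, define $\theta$ on each set $\rho^{-1}(v)$ to be $\sigma_{z_v,Y_v}$. This is a permutation of all objects, and $\bar uo,\bar u'\theta(o)$ are matched for every $o$. In case (b), deleting a coordinate also keeps tuples matched, since $Y$ shrinks and each $R_G$ grows. Hence matched tuples of length at most $N$ are related by $\equiv_q$ in case (a) and by $\approx_k$ in case (b).

For $r\le N$, extending $r$ times from the empty tuple gives a permutation $\Theta$ of all $r$-tuples with $\bar u,\Theta\bar u$ matched. The actions $a(\bar u)$ and $a(\Theta\bar u)$ are equally likely, and $\bar u$ meets $B_0$ exactly when $\Theta\bar u$ meets $B_j$. Summing over tuples and schemata proves the lemma. ∎

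### A.2 Plans within Decoys

**Lemma 9.** *A plan for $(s^m,g)$ with at most $T$ actions and no argument in $B_0$ is a $(T,D)$-certificate for $(s,g)$.*

*Proof.* Let $F\subseteq s^m$ be its regression. Let $G_F$ have the non-anchor objects of the plan as vertices, coloured by $\rho$, with an edge between any two that share a fact of $F$. It has at most $NT$ vertices.

*No hard subgraph.* Suppose $G_F$ has a hard induced subgraph $G$, and identify $G$ with its copy in $H$. A vertex $u$ of $G$ is an object $(j,v,x)$ with $j\ge1$ and $\varphi(u)=v$. Thus $x$ assigns bits to the edges at $u$, and they sum to $\chi(u)$. Adjacent vertices occur in a common lift, so they give their shared edge the same bit. Summing over the vertices of $G$ counts each edge twice and gives $0=1$, a contradiction.

*Small colour depth.* In case (a), it follows directly that $\mathrm{cd}(G_F)\le D$. In case (b), every connected induced subgraph can be cut, by deleting at most $kb$ colours, into components of at most half its size. Nothing remains after $\lfloor\log_2NT\rfloor+1$ rounds, so (1) again gives $\mathrm{cd}(G_F)\le D$.

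*Folding.* In each component of $G_F$, choose a colour attaining the minimum in the definition of $\mathrm{cd}$. Merge that component's vertices of this colour into one root, and recurse below the root on the remaining components. The resulting forest has at most $D$ levels.

Adjacent vertices stay in one component until one of them is merged into a root, so they land on one branch. The image $X$ of $F$ therefore has tree-depth at most $D$. Only objects with the same image under $\rho$ were merged, so $\rho$ factors as $F\to X\to s$. ∎

### A.3 Proof of Theorem 1

Let $\varepsilon\le 1$ witness robustness, and choose $m$ with $NT/(m+1)<\varepsilon$. Consider a history of $t<T$ actions from $s^m$ that has not touched $B_0$. At least $m-Nt$ decoys are also untouched.

By Lemma 8, the next action touches each of these decoys with the same probability as it touches $B_0$. It touches at most $N$ blocks, so that probability is at most $N/(m+1-Nt)$. The probability of avoiding $B_0$ for $T$ steps is therefore at least
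$$\prod_{t=0}^{T-1}\frac{m+1-N(t+1)}{m+1-Nt}=1-\frac{NT}{m+1}>1-\varepsilon.$$
Hence some run reaches $g$ within $T$ steps and avoids $B_0$. By Lemma 9, it is the required certificate. ∎

### A.4 Generalisation Results

The next lemma is known [7, 14]. We include the argument for its size bound.

**Lemma 10.** *For a fixed domain and number of anchors, every pattern of tree-depth at most $D$ has homomorphisms to and from a subpattern with at most $\mathrm{tow}(O(D))$ objects.*

*Proof.* Label each forest node by the facts in which it is the deepest non-anchor argument, naming the objects on its branch by their levels. There are at most $\lambda=2^{\mathrm{poly}(D)}$ labels.

Working upwards, delete one of any two isomorphic labelled subtrees whose roots are siblings, counting forest roots as siblings. Mapping the deleted subtree onto its twin is a homomorphism. If $t$ kinds of pruned subtree occur at one level, at most $\lambda2^t$ occur at the level above. After $D$ levels, this bounds the branching, and hence the size, by $\mathrm{tow}(O(D))$. ∎

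**Lemma 11.** *In a delete-free domain, if a learned rule of priority $j$ is applicable, the learned policy reaches the goal within $j+1$ steps.*

*Proof.* The policy fires a rule $F_{i-1}\wedge\underline g\mapsto a_i$ of priority at most $j$, under some grounding $h$. The next state contains $h(F_i)$. Either the goal now holds, or the next rule of the same demonstration is applicable, with priority one lower. The claim follows by induction on $j$. ∎

**Proof of Theorem 2.** Put $D=(q+N)b$. Up to renaming, there are finitely many choices of the anchors and of $g$. For each choice, Lemma 10 leaves finitely many classes of patterns of tree-depth at most $D$, up to homomorphic equivalence. For each class, put into the dataset a shortest demonstration with goal $g$ whose regression maps to that class, if there is one.

Theorem 1(a) gives a certificate $F\to X\to s$. The demonstration stored for the class of $X$ therefore has length at most $T$, and its regression maps to $s$ while fixing $g$. It is nonempty because $g\notin s$. Its first rule proves claim 1. That rule is also applicable in any superset of $s$ not containing $g$, so Lemma 11 proves claim 3.

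Homomorphisms take relaxed plans to relaxed plans. Hence $g$ has a relaxed plan in the small equivalent $X'$ of $X$ given by Lemma 10. A shortest one adds a new fact at each step, so its length is polynomial in the number of objects of $X'$. Mapping it to $s$ proves claim 2. ∎

**Proof of Corollary 3.** For $1\Rightarrow2$, Theorem 2 bounds $h^+$ on $\mathcal K$, and the hypothesis then bounds $h^*$.

For $2\Rightarrow3$, let $C$ bound $h^*$, and take all demonstrations of length at most $C$. Up to renaming, there are finitely many such pairs of a goal and an action sequence. Consider a state with $1\le h^*\le C$. An optimal plan supplies an applicable rule of priority $h^*-1$. Conversely, an injective grounding of an applicable rule of priority $j$ renames a demonstration suffix into a plan of length $j+1$. Thus the rule that fires begins an optimal plan. Extending a state does not increase $h^*$, so extensions are covered too.

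For $3\Rightarrow1$, the learned rules with uniform tie-breaking have finite depth, and they solve every cluttering of $(s,g)$ within $h^*(s,g)$ steps. ∎

### A.5 Tightness Results

**Proof of Proposition 4.** Map the certificate into $X$, obtaining a plan $a_1,\dots,a_n$ for $X$ with $n\le T$. At step $t$, consider the homomorphisms $h$ from $X$ to the initial cluttered state for which $h(a_1),\dots,h(a_{t-1})$ are the actions already taken. Choose uniformly among the actions $h(a_t)$.

Such an $h$ exists initially because $X\to s$, and each choice leaves at least one. Every $h$ maps the plan to a plan, so the policy succeeds within $T$ steps.

Whether $a(\bar u)$ is a candidate can be expressed by quantifying along the forest of $X$, using action marks and equalities with $\bar u$ as extra atoms. This formula has rank at most $D$, so the policy has depth $D$. ∎

**Proof of Proposition 5.** We use a tree encoding of large numbers in the style of [15]. A *numeral* of level $0$ is an object $x$ with the fact $\mathit{leaf}(x)$, and has value $0$. A numeral $x$ of level $i+1$ has a value below $\mathrm{tow}(i+1)$. For each $j<\mathrm{tow}(i)$ it has its own child $u$, a level-$i$ numeral of value $j$, together with the fact $c_\beta(x,u)$, where $\beta$ is bit $j$ of the value of $x$.

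Fix a finite automaton, with start state $z_0$ and transition function $\delta$, that reads two bit strings in parallel from the least significant end. Its state records whether the first string is all zeros, whether it is all ones, and whether the second equals the first plus one. For all automaton states $z$ and bits $\beta,\gamma$, the schemata are:

1. $\mathit{leaf}(x)\Rightarrow\mathit{zero}(x),\mathit{max}(x)$.
2. $\mathit{zero}(u),\mathit{zero}(v),c_\beta(x,u),c_\gamma(y,v)\Rightarrow\mathit{scan}_{\delta(z_0,\beta\gamma)}(x,y,u,v)$.
3. $\mathit{scan}_z(x,y,u,v),\mathit{next}(u,u'),\mathit{next}(v,v'),c_\beta(x,u'),c_\gamma(y,v')\Rightarrow\mathit{scan}_{\delta(z,\beta\gamma)}(x,y,u',v')$.
4. $\mathit{scan}_z(x,y,u,v),\mathit{max}(u),\mathit{max}(v)\Rightarrow$ those of $\mathit{zero}(x),\mathit{max}(x),\mathit{next}(x,y)$ that $z$ records.

The state of $P_\ell$ is one numeral $r$ of level $\ell+1$ with all bits equal to $1$. The goal is $\mathit{max}(r)$, and there are no ownership or global declarations.

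*Plan length.* By induction along a plan, every derived $\mathit{zero}$, $\mathit{max}$ and $\mathit{next}$ fact is arithmetically true. Likewise, $\mathit{scan}_z(x,y,u,v)$ implies that $u,v$ are children of $x,y$ with a common value $j$, and that bits $0,\dots,j$ of $x,y$ lead to $z$. Deriving $\mathit{max}(r)$ needs a scan fact for each $j<\mathrm{tow}(\ell)$. Thus $h^*\ge\mathrm{tow}(\ell)$.

*The policy.* By induction on the level, every true $\mathit{zero}$ or $\mathit{max}$ fact, and every true $\mathit{next}$ fact between numerals of equal level, has a derivation tree. Execute a tree for $\mathit{max}(r)$ in post-order, always deriving the scan premise first and repeating derivations as necessary. By Lemma 11, the policy learned from this one demonstration is robust.

*Its depth.* By backward induction, each set $F_i$ with $i<n$ contains only initial facts and the facts of finished nodes whose parents are unfinished. Those parents lie on the path from the root to the next node to be executed. On this path, a step to a scan premise leaves no finished sibling. Any other step lowers the level and leaves at most two. There are at most $\ell+1$ such steps, and the last node has at most three children.

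So $F_i$ has at most $2\ell+5$ derived facts, involving at most $8\ell+20$ objects. Placing these objects in a chain above the $\ell+1$ levels of numerals gives tree-depth at most $9\ell+21$. As in Proposition 4, each rule can be tested by a formula of that rank. With uniform tie-breaking, the policy has that depth. ∎

**Proof of Proposition 6.** The goal is $\mathit{done}()$, and there are no declarations. The schemata are:

- $\mathit{move}(x,y)$, which requires and deletes $\mathit{tok}(x)$ and $E(x,y)$, and adds $\mathit{tok}(y)$ and $\mathit{left}(x)$;
- $\mathit{burn}(x)$, which requires and deletes $\mathit{tok}(x)$, and adds $\mathit{burnt}()$;
- three finishing schemata that add $\mathit{done}()$, with preconditions $\{\mathit{tok}(x),\mathit{end}(x)\}$, $\{\mathit{left}(x),E(x,y)\}$ and $\{\mathit{burnt}(),\mathit{tok}(x)\}$.

For $n\ge1$, take a directed $E$-path $v_0,\dots,v_n$ with $\mathit{tok}(v_0)$ and $\mathit{end}(v_n)$. There is one token and no branching, so only the first finishing schema can ever apply. Hence $h^*=n+1$.

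The policy finishes if it can. Otherwise it burns a token if there are at least two, and moves if there is only one.

Consider any extension of the state. With two or more tokens, the policy finishes within two steps. With one, the token follows the path until it reaches $v_n$ or a vertex with a second outgoing edge, unless the policy finishes earlier. At $v_n$ it finishes at once. At a branching vertex, one move leaves an edge behind and enables the second finishing schema. The policy is therefore $(n+1)$-robust. ∎
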